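# Memory requirements of the shrinking projection method for products of resolvents in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The shrinking projection method for a product of resolvents converges strongly in every uniformly smooth and strictly convex Banach space with the Kadec–Klee property, but it stores a new cut at each step. We determine how much of this memory is needed. Suppose that each step contributes its cut and its Haugazeau half-space, and that old steps are discarded for good according to a fixed schedule. Then the convergence theorem holds throughout this class of spaces if and only if infinitely many steps are never discarded.

The number of stored half-spaces may therefore tend to infinity arbitrarily slowly, but it cannot remain bounded. We construct one space in the class, isomorphic to $\ell_2$, in which every deterministic rule that stores boundedly many half-spaces, and sees the operators only through computed values, fails for some product of two generalized projections. The rule may be adaptive and may aggregate cuts. In particular, the CQ method fails in this space.

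**MSC:** 47H05; 47J25; 46B03; 46B20

**Keywords:** maximal monotone operators; shrinking projection method; Kadec–Klee property; constraint dropping; renorming

## 1 Introduction

Let $E$ be a real, reflexive, smooth and strictly convex Banach space with dual $E^*$ and normalized duality mapping $J$. The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The *generalized projection* $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $C$. The *resolvent* of a maximal monotone operator $B\subset E\times E^*$ is $J^B_\lambda=(J+\lambda B)^{-1}J$.

We consider the common zero problem under the following assumptions.

**(S)** The set $C\subset E$ is closed and convex, and $x_1\in C$. The operators $B_1,\dots,B_N$ are maximal monotone with domains in $C$, and $F=\bigcap_jB_j^{-1}0$ is nonempty. The parameters $\lambda_{j,n}>0$ satisfy $\liminf_n\lambda_{j,n}>0$ for each $j$.

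Systems of generalized equilibrium problems are included, by Lemma 2.3. Write
$$T_n=J^{B_N}_{\lambda_{N,n}}\circ\cdots\circ J^{B_1}_{\lambda_{1,n}}.$$
An iterate $x_n$ determines a *cut* $H_n$ and a *Haugazeau half-space* $W_n$:
$$H_n=\{z:\phi(z,T_nx_n)\le\phi(z,x_n)\},\qquad W_n=\{z:\langle z-x_n,Jx_1-Jx_n\rangle\le0\}.\tag{1.1}$$

The shrinking projection method of Takahashi, Takeuchi and Kubota [2] projects $x_1$ onto $C\cap H_1\cap\dots\cap H_n$. Kimura and Takahashi [3] showed that methods of this type do not need uniform convexity. Saewan, Kumam and Cho [1] proved that, for the products $T_n$, the iterates converge strongly to $\Pi_Fx_1$ whenever $E$ is uniformly smooth and strictly convex and has the Kadec–Klee property. We denote this class of spaces by $\mathcal K$.

The CQ method, which goes back to Haugazeau [4], projects $x_1$ onto $C\cap H_n\cap W_n$ and stores no older cuts. Its convergence in Banach spaces was established by Matsushita and Takahashi [5] for relatively nonexpansive mappings and by Sabach [6] for products of resolvents. General results on dropping and aggregating constraints are due to Topkis [7] and Combettes [8]. The results in [5–8] all assume some form of uniform convexity.

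This raises a question about the theorem of [1]: *which cuts can be forgotten when uniform convexity is replaced by the Kadec–Klee property?* We know of no earlier answer.

To state the question precisely, put $D_1=E$ and consider the scheme
$$x_{n+1}=\Pi_{C\cap D_n\cap H_n}x_1,\qquad C\cap D_n\cap H_n\subset D_{n+1}\subset W_{n+1},\tag{1.2}$$
where the closed convex set $D_{n+1}$ is what is stored. The smallest choice gives the algorithm of [1], and the largest gives the CQ method.

A *schedule* is a sequence of sets with $I_1=\{1\}$ and $n+1\in I_{n+1}\subset I_n\cup\{n+1\}$. It defines the method
$$x_{n+1}=\Pi_{C\cap\bigcap_{k\in I_n}(H_k\cap W_k)}x_1.\tag{1.3}$$
This is (1.2) with $D_n=W_n\cap\bigcap_{k\in I_n\setminus\{n\}}(H_k\cap W_k)$. An index $k$ is *permanent* if $k\in I_n$ for all $n\ge k$.

We prove that (1.3) converges for all $E\in\mathcal K$ and all data satisfying (S) if and only if there are infinitely many permanent indices (Theorem 3.5). We also construct a single $E\in\mathcal K$ in which no deterministic rule based on computed values can guarantee convergence of (1.2) with boundedly many stored half-spaces (Theorem 3.6).

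The counterexamples exploit the fact that [1] makes one cut for a whole product. The first factor moves the iterate far in norm but very little in $\phi$, and the second brings it back before the cut is made. We use the resisting oracle idea of Nemirovsky and Yudin [9] and the hiding set argument of Kaibel and Weltge [10]. The norm is built from the convex hulls of balls used by Azagra and Mudarra [11], followed by a standard averaging of norms [12].

## 2 Preliminaries

We recall three known results for reflexive, smooth and strictly convex spaces.

**Lemma 2.1** (Alber [13]) *Let $Q$ be closed and convex and let $z\in Q$. Then $z=\Pi_Qx$ if and only if $\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in Q$.*

In particular, every resolvent of the normal cone operator of $Q$ equals $\Pi_Q$.

**Lemma 2.2** (Kohsaka and Takahashi [14]) *If $B$ is maximal monotone and $q\in B^{-1}0$, then*
$$\phi(q,J^B_\lambda x)+\phi(J^B_\lambda x,x)\le\phi(q,x),\qquad x\in E,\ \lambda>0 .$$

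**Lemma 2.3** (Aoyama, Kimura and Takahashi [15]) *Let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Then*
$$Bx=\{x^*:\Theta(x,y)\ge\langle y-x,x^*\rangle\ \text{for all }y\in C\},\qquad x\in C,$$
*defines a maximal monotone operator. Its zeros are the equilibria of $\Theta$, and its resolvents are those of $\Theta$.*

This applies to the bifunctions $f(x,y)+\langle y-x,Ax\rangle$ of [1, Lemma 2.10].

A norm is *locally uniformly convex* (LUR) *at* $x$ if $\|x_n\|\to\|x\|$ and $\|x+x_n\|\to2\|x\|$ imply $x_n\to x$. It is LUR if this holds at every $x$. An LUR space is strictly convex and has the Kadec–Klee property. The following facts are standard.

**Lemma 2.4**

1. *If the norm is Fréchet differentiable at a unit vector $x$, and $Jx$ strongly exposes $x$ in the unit ball, then the norm is LUR at $x$. In particular, every space in $\mathcal K$ is LUR.*
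2. *Let $E$ be smooth and LUR. If $a_n\to p$, and either $\phi(a_n,b_n)\to0$ or $\phi(b_n,a_n)\to0$, then $b_n\to p$.*

*Proof* (1) Let $\|x_n\|=1$ and $\|x+x_n\|\to2$, and let $x_n^*$ be a unit functional norming $x+x_n$. Then $\langle x,x_n^*\rangle\to1$ and $\langle x_n,x_n^*\rangle\to1$. Šmulian's lemma [12] gives $x_n^*\to Jx$. Hence $\langle x_n,Jx\rangle\to1$, and $x_n\to x$. For $E\in\mathcal K$, strong exposure follows from reflexivity, strict convexity and the Kadec–Klee property.

(2) Since $\phi(a,b)\ge(\|a\|-\|b\|)^2$, we have $\|b_n\|\to\|p\|$. Testing $a_n+b_n$ against $Jb_n$ in the first case, and against $Ja_n$ in the second, gives $\|a_n+b_n\|\to2\|p\|$. Thus $\|p+b_n\|\to2\|p\|$, and $b_n\to p$. □

We write $|\cdot|$ for a Hilbert norm and $\mathbb B$ for its closed unit ball. The dual of a renormed Hilbert space is identified with the space through the original inner product. A family of vectors is called *discrete* if its members are distinct and no sequence of distinct members converges in norm.

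**Lemma 2.5** *Let $Z$ be a separable Hilbert space and let $(y_i,\xi_i,v_i)_{i\in I}$ be a bounded family in $Z\times Z\times\mathbb R$. Suppose that, for some $c>0$,*
$$\Delta(j,i):=v_i-v_j-\langle y_j,\xi_i-\xi_j\rangle\ge c|\xi_i-\xi_j|^2,\qquad i,j\in I.\tag{2.1}$$
*Then there are $M>0$ and real numbers $\beta_i$ such that $\hat y_i=(\beta_i,y_i)$ and $\hat\xi_i=(M,\xi_i)$ have the following properties.*

1. *$\langle\hat y_i,\hat\xi_i\rangle=M^2+2v_i$ for all $i\in I$.*
2. *For each nonempty $I'\subset I$ such that $(\xi_i)_{i\in I'}$ is discrete, $\mathbb R\times Z$ has an equivalent uniformly smooth LUR norm with $J\hat y_i=\hat\xi_i$ for all $i\in I'$.*

*Proof* **Step 1. Homogenization.** For large $M$, put
$$\beta_i=M+\frac{2v_i-\langle y_i,\xi_i\rangle}{M},\qquad a_i=(M^2+2v_i)^{1/2}.$$
Then (1) holds, and
$$a_ia_j-\langle\hat y_j,\hat\xi_i\rangle=\Delta(j,i)-\tfrac12(a_i-a_j)^2 .\tag{2.2}$$
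By (2.1), $|v_i-v_j|\le R|\xi_i-\xi_j|$, where $R=\sup_i|y_i|$. Hence $|a_i-a_j|\le2R|\xi_i-\xi_j|/M$ for large $M$.

Fix $M$ so large that (2.2) is at least $\frac c2|\xi_i-\xi_j|^2$, and that all the vectors $p_i=\hat y_i/a_i$ and $\nu_i=\hat\xi_i/|\hat\xi_i|$ lie within $1/10$ of $(1,0)$. The map $\xi_i\mapsto\nu_i$ is bi-Lipschitz. Dividing (2.2) by $a_j|\hat\xi_i|$, we find $\rho\in(0,1/4]$ with
$$\langle p_i-p_j,\nu_i\rangle\ge\rho|\nu_i-\nu_j|^2.\tag{2.3}$$
Now restrict to $I'$ and adjoin the pairs $(-p_i,-\nu_i)$. The enlarged family still satisfies (2.3), because $\langle p_i+p_j,\nu_i\rangle\ge1$ for the original pairs. Its normals form a discrete family.

**Step 2. Smooth interpolating norms.** Let $c_i=p_i-\rho\nu_i$, $S=\overline{\operatorname{co}}\{c_i\}$ and $K=S+\rho\mathbb B$. By (2.3),
$$\langle c_i-c_j,\nu_i\rangle\ge\tfrac\rho2|\nu_i-\nu_j|^2.\tag{2.4}$$
So $K$ is a symmetric convex body with outer normal $\nu_i$ at $p_i$.

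Call a body $K'=S'+\frac\rho2\mathbb B$ *admissible* if $S'$ is symmetric, closed and convex, $K\subset K'\subset2K$, and each $\nu_i$ is an outer normal to $K'$ at $p_i$. The body $K$ is admissible.

If $\nu$ is a unit outer normal to $K'$ at $x$, then $x-\frac\rho2\nu$ maximizes $\langle\cdot,\nu\rangle$ over $S'$. For two such pairs it follows that
$$\langle x-x',\nu-\nu'\rangle\ge\tfrac\rho2|\nu-\nu'|^2 .$$
Thus the normal is unique and is a Lipschitz function of $x$. The duality mapping of the gauge $\|\cdot\|_{K'}$ equals $\nu/\langle x,\nu\rangle$ at $x\in\partial K'$, where $\langle x,\nu\rangle\ge\rho$. Being homogeneous, it is Lipschitz on the whole space, with a constant independent of $K'$. It sends $p_i$ to $\nu_i/\langle p_i,\nu_i\rangle$, and hence $\hat y_i$ to $\hat\xi_i$.

**Step 3. Each $x\in\partial K$ lies in an open cone on which some admissible gauge is LUR.** Suppose that an admissible body has the form $\overline{\operatorname{co}}(\{c'\}\cup Y)+\rho'\mathbb B$ with $\rho'>0$, and that a unit vector $\nu$ satisfies
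$$\langle c',\nu\rangle>\sup_{y\in Y}\langle y,\nu\rangle.\tag{2.5}$$
Then $\nu$ strongly exposes $c'+\rho'\nu$, so the gauge is LUR there by Lemma 2.4. Condition (2.5) is open in $\nu$, and the normal is continuous. The gauge is therefore LUR on an open cone containing that point.

Let $\nu$ be the normal to $K$ at $x$. If $\nu=\nu_i$ for some $i$, then (2.4) and discreteness give (2.5) for $K$ itself, with $c'=c_i$ and $x=c_i+\rho\nu$.

Otherwise $\eta=\inf_i(1-\langle\nu,\nu_i\rangle)>0$. Choose $\tau\in(0,1)$ with $\tau|x|\le\rho\eta/2$, and put
$$c'=(1+\tau)x-\tfrac\rho2\nu,\qquad Y=\{-c'\}\cup(S+\tfrac\rho2\mathbb B),\qquad K'=\overline{\operatorname{co}}(\{c'\}\cup Y)+\tfrac\rho2\mathbb B .$$
Then $K\subset K'\subset(1+\tau)K$. Since $x-\rho\nu\in S$,
$$\langle c',\nu_i\rangle+\tfrac\rho2\le\langle p_i,\nu_i\rangle-\tfrac{\rho\eta}2+\tau|x|\le\langle p_i,\nu_i\rangle .$$
The same bound holds for $-c'$ by symmetry, so $K'$ is admissible. Moreover, $\sup_Y\langle\cdot,\nu\rangle=\langle x,\nu\rangle-\frac\rho2$. Hence (2.5) holds, and the exposed point is $(1+\tau)x$.

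**Step 4. Averaging.** By separability, countably many of these cones cover the nonzero vectors. Let $K_1,K_2,\dots$ be the corresponding bodies, and set
$$\|x\|^2=\sum_{k\ge1}2^{-k}\|x\|_{K_k}^2 .$$
The duality mapping of this norm is Lipschitz and sends $\hat y_i$ to $\hat\xi_i$. In particular, the norm is uniformly smooth.

If $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$, the same holds for each $\|\cdot\|_{K_k}$, because all the summands are nonnegative. This gives $\|x_n\|_{K_k}\to\|x\|_{K_k}$ and $\|x+x_n\|_{K_k}\to2\|x\|_{K_k}$. One of these gauges is LUR at $x$, so $x_n\to x$. □

In the rest of this section, $X$ is a separable infinite-dimensional Hilbert space, and
$$V(w)=\{y\in X:\langle y-w,w\rangle\ge0\}.$$

**Lemma 2.6** *Every nonempty open set $O\subset X$ contains a discrete sequence $(w_k)$ with $\langle w_{k+1}-w_k,w_k\rangle>0$ for all $k$.*

*Proof* Take $v\in O\setminus\{0\}$, an orthonormal sequence $(g_j)$ orthogonal to $v$, and $\eta>0$. Divide the $j$th edge of the broken line with vertices $v+\eta g_j$ into $2^j$ equal parts. List the resulting points in order as $c_1,c_2,\dots$. They converge weakly to $v$ and satisfy $|c_k-v|\ge\eta/\sqrt2$, so they have no convergent subsequence.

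Put $a_k=c_k/|c_k|$ and $h_k=|a_{k+1}-a_k|>0$. Then $\sum_kh_k^2\le2\eta^2/|v|^2$. Define
$$w_k=|v|\prod_{i<k}(1+h_i^2)\,a_k .$$
For small $\eta$, every $w_k$ lies in $O$ and every $h_k$ is less than $1$. Consequently,
$$\langle w_{k+1},w_k\rangle=|w_k|^2(1+h_k^2)(1-h_k^2/2)>|w_k|^2.$$
The $w_k$ have distinct norms. They are multiples of the $c_k$ by factors bounded away from $0$ and $\infty$, so they form a discrete sequence. □

A *node* is a nonempty finite sequence $s$ of positive integers. We write $|s|$ for its length and $s|j$ for its initial segment of length $j$. The notation $r\succeq s$ means that $r$ extends $s$, and $r\succ s$ that it does so properly. The node $sk$ is obtained by appending $k$, and $s^+$ by increasing the last entry by one.

A set $\mathcal T$ of nodes is *well founded* if there is no infinite sequence $\alpha$ such that every $\alpha|j$ is extended by a member of $\mathcal T$.

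**Lemma 2.7** *Let $\omega\in X$ be a unit vector and let $0<\delta\le1/4$. There are closed balls $U_s\subset\omega+\delta\mathbb B$ with centers $w_s$ and positive radii, indexed by the nodes, such that:*

1. *$U_r\subset U_s\cap V(w_s)$ whenever $r\succ s$.*
2. *$U_{s^+}\subset V(w)$ for every $w\in U_s$.*
3. *If $a\in U_{s^+}$ and $b\in U_r$ with $r\succ s$, then the segment $[a,b]$ meets $U_s\cap\bigcap_{r'\succeq s}V(w_{r'})$.*
4. *$\inf_{r\ne s}|w_r-w_s|>0$ for each $s$, and $(w_s)_{s\in\mathcal T}$ is discrete for each well founded $\mathcal T$.*

*Proof* Let $O_\emptyset$ be the open ball of radius $\delta$ about $\omega$. Given a nonempty open set $O_s$, choose $(w_{sk})_k$ in it by Lemma 2.6. For $r=sk$, put $\gamma_r=\frac12\langle w_{r^+}-w_r,w_r\rangle>0$.

Choose radii $\rho_{sk}$ tending to $0$ as $k\to\infty$, so small that the balls $U_{sk}$ are disjoint subsets of $O_s$ and
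$$\langle a-w,w\rangle\ge\gamma_r,\qquad a\in U_{r^+},\ w\in U_r .$$
Put $\theta_r=\rho_r/2$ and $\sigma_r=\min\{\theta_r,\theta_r\gamma_r/4\}$, and continue the recursion with
$$O_r=\{y:|y-w_r|<\sigma_r,\ \langle y-w_r,w_r\rangle>0\}.$$

Properties (1) and (2) are immediate. For (3), let $y=\theta_sa+(1-\theta_s)b$. Then $|y-w_s|\le\theta_s+\sigma_s\le\rho_s$. If $w=w_{r'}$ with $r'\succeq s$, then $|b-w|\le2\sigma_s$ and $|w|\le2$. Hence
$$\langle y-w,w\rangle\ge\theta_s\gamma_s-4\sigma_s\ge0 .$$

For (4), note that balls indexed by different nodes of the same length are disjoint, and that $w_s\notin O_s$. So $w_s$ lies in no $U_r$ with $|r|>|s|$, and the centers are distinct.

Suppose that $w_{r_n}\to y$ for distinct nodes $r_n$. Each family $(U_{sk})_k$ is locally finite, since its centers are discrete and its radii tend to zero. Thus, if infinitely many $r_n$ extend $s$ (possibly empty), then infinitely many extend one $sk$. Inductively, we obtain $\alpha$ such that every $\alpha|j$ is extended by infinitely many $r_n$. The set $\{r_n\}$ is then not well founded. Also $y\in U_{\alpha|j}$ for all $j$, so $y$ is not a center. This proves (4). □

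## 3 Main results

**Theorem 3.1** *Let $E$ be reflexive, smooth and LUR, and assume* (S). *Let $(x_n)$ be generated by* (1.2). *Suppose that there is an infinite set $P$ such that $D_n\subset W_k$ whenever $k\in P$ and $n\ge k$. Then $x_n\to\Pi_Fx_1$.*

*Proof* **Step 1. Basic estimates.** Lemma 2.2 gives $F\subset H_n$. By induction, $F\subset D_n\subset W_n$, and the scheme is well defined. The identity
$$\phi(z,x_1)=\phi(z,x_n)+\phi(x_n,x_1)+2\langle z-x_n,Jx_n-Jx_1\rangle$$
yields
$$\phi(z,x_1)\ge\phi(z,x_n)+\phi(x_n,x_1),\qquad z\in W_n.\tag{3.1}$$
Apply this to $z\in F$ and to $z=x_{n+1}$. It follows that $(x_n)$ is bounded, that $\phi(x_n,x_1)$ increases to a finite limit $\ell$, and that $\phi(x_{n+1},x_n)\to0$.

**Step 2. Strong convergence.** We apply the usual argument for nested sets [1, 3] to $W=\bigcap_{k\in P}W_k$. By (3.1), $\phi(\cdot,x_1)\ge\ell$ on $W$. Every weak cluster point $p$ of $(x_n)$ lies in $W$ and satisfies $\phi(p,x_1)\le\ell$. Hence $x_n\rightharpoonup p=\Pi_Wx_1$ and $\phi(x_n,x_1)\to\phi(p,x_1)$. Thus $\|x_n\|\to\|p\|$, and $x_n\to p$.

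**Step 3. Identification of the limit.** Put $y_n^0=x_n$ and $y_n^j=J^{B_j}_{\lambda_{j,n}}y_n^{j-1}$. Since $x_{n+1}\in H_n$, we have $\phi(x_{n+1},y_n^N)\to0$. Lemma 2.4 gives $y_n^N\to p$. For $q\in F$, Lemma 2.2 and the norm-to-weak continuity of $J$ give
$$\sum_{j=1}^N\phi(y_n^j,y_n^{j-1})\le\phi(q,x_n)-\phi(q,y_n^N)\to0 .$$
By Lemma 2.4 and induction, $y_n^j\to p$ for every $j$. The elements $(Jy_n^{j-1}-Jy_n^j)/\lambda_{j,n}$ of $B_jy_n^j$ tend weakly to zero. Maximal monotonicity gives $p\in F$. Since $F\subset W$, we conclude that $p=\Pi_Fx_1$. □

We turn to the converse, and take $C=E$ in all the examples. The *record* of a run consists of the iterates and resolvent values computed so far, together with their images under $J$. A *storage rule* is a function that selects $D_{n+1}$, subject to (1.2), from the record up to $x_{n+1}$. It may be designed with full knowledge of the norm, but it learns about the operators only through the record.

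Because $\|y\|^2=\langle y,Jy\rangle$, the record determines the half-spaces (1.1). We may therefore present a rule with a list of vectors and functionals before knowing that the list comes from a run. On lists where the rule was undefined, we let it return $W_{n+1}$.

We say that a run *fails* if $(x_n)$ has no norm convergent subsequence and its closed convex hull is disjoint from $F$. In particular, no weak cluster point of a failing run is a solution.

We first fix the vectors that can occur in our records. Let $Z$ be the orthogonal sum of $X$ and a Hilbert space with orthonormal basis $e,e',(e_s)$, where $s$ ranges over the nodes. Take $w_s$ and $U_s$ from Lemma 2.7, with $\delta\le1/32$. Put $d=e+\omega$, so that $|d|^2=2$. The number $\delta$ will be a sufficiently small absolute constant, and all constants in $O(\delta)$ are absolute.

A *move* $s\to r$ has either $r=s1$ or $r=(s|j)^+$ for some $1\le j\le|s|$. For each node and each move, put
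$$\varepsilon_s=\frac1{100}\inf_{r'\ne s}|w_{r'}-w_s|^2,\qquad \kappa=\kappa_{s,r}=\frac{2\langle w_r-w_s,w_r\rangle}{1+\varepsilon_s|e+w_r|^2}.$$
Lemma 2.7 gives $\varepsilon_s>0$ and $w_r\in V(w_s)\setminus\{w_s\}$. Hence $0<\kappa\le8\delta\le1/4$.

We define triples $(y,\xi,v)=(\xi+t,\ \xi,\ \frac12|\xi|^2+b)$ by the following table. Here $k$ ranges over the positive integers and $s\to r$ over the moves.

| Triple | $\xi$ | $t$ | $b$ |
|---|---|---|---|
| $\mathsf x_0$ | $-e$ | $0$ | $0$ |
| $\mathsf z_k$ | $e+2w_{(k)}+\frac12e'$ | $8e'-2d$ | $2\langle8e'-2d,\,w_{(k)}-\omega\rangle$ |
| $\mathsf u_k$ | $e+2w_{(k)}$ | $0$ | $0$ |
| $\mathsf x_s$ | $w_s$ | $0$ | $0$ |
| $\mathsf z_{s,r}$ | $w_s+\varepsilon_s\kappa(e+w_r+2e'-e_s)$ | $\kappa e+e'+e_s$ | $\varepsilon_s(\kappa^2/2+\kappa)$ |
| $\mathsf u_{s,r}$ | $w_s+\varepsilon_s\kappa(e+w_r)$ | $\kappa e$ | $\varepsilon_s\kappa^2/2$ |

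The first three rows will be used for the first step of a run. The triples in the last three rows are said to be *attached to* $s$. Only finitely many are attached to each node.

**Lemma 3.2** *For small $\delta$, this bounded family satisfies* (2.1). *If $\mathcal T$ is well founded, then the vectors $\xi$ from the first three rows and from the triples attached to members of $\mathcal T$ form a discrete family.*

*Proof* We have
$$\Delta(j,i)=\tfrac12|\xi_i-\xi_j|^2+R(j,i),\qquad R(j,i)=b_i-b_j-\langle t_j,\xi_i-\xi_j\rangle .$$

*Triples attached to the same node $s$.* Their vectors $\xi$ are distinct. Each satisfies $b=h_s(\xi)$ and $t\in\partial h_s(\xi)$ for the convex function
$$h_s(\xi)=\frac{\langle\xi,e\rangle^2}{2\varepsilon_s}+|\langle\xi,e'+e_s\rangle| .$$
Thus $R(j,i)\ge0$.

*Triples attached to different nodes $s,s'$.* A triple attached to $s$ satisfies $|\xi-w_s|\le\varepsilon_s$, $0\le b\le\varepsilon_s$, $|t|\le2$ and $t\perp X$. Therefore
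$$|\xi_i-\xi_j|\ge\tfrac{49}{50}|w_s-w_{s'}|,\qquad |R(j,i)|\le3(\varepsilon_s+\varepsilon_{s'})\le\tfrac14|\xi_i-\xi_j|^2.\tag{3.2}$$

*Two triples $\mathsf z_k,\mathsf z_{k'}$, or two triples $\mathsf u_k,\mathsf u_{k'}$.* Here $R(j,i)=0$.

*The remaining pairs.* Divide the triples into four groups: $\mathsf x_0$, those attached to nodes, the $\mathsf u_k$, and the $\mathsf z_k$. Up to errors $O(\delta)$, every $b$ is zero, and the vectors $\xi$ in these groups are respectively
$$\omega-d,\qquad\omega,\qquad\omega+d,\qquad\omega+d+\tfrac12e'.$$
Let $i$ and $j$ belong to different groups. Up to $O(\delta)$, there are three cases.

- If $t_j=0$, then $\Delta(j,i)\ge\frac18$.
- If $t_j=e'+e_s$, then $\Delta(j,i)$ equals $1$, $1$ or $\frac58$ for $i$ in the first, third or fourth group.
- If $t_j=8e'-2d$, then $\Delta(j,i)$ equals $\frac18$, $\frac98$ or $\frac{33}8$ for $i$ in the first, second or third group.

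So $\Delta(j,i)\ge\frac1{10}$ and $\frac14\le|\xi_i-\xi_j|\le4$ for small $\delta$. This proves (2.1). Discreteness follows from the separation of the groups, (3.2) and Lemma 2.7(4). □

Apply Lemma 2.5 to the whole table, and put
$$E=\mathbb R\times Z,\qquad L=\mathbb R\times(X\oplus\mathbb Re).$$
Each triple now gives a vector $\hat y$ and a functional $\hat\xi$. For each well founded $\mathcal T$, fix a norm $\|\cdot\|_{\mathcal T}$ supplied by Lemma 2.5 for the subfamily in Lemma 3.2. With this norm, $E$ belongs to $\mathcal K$ and is isomorphic to $\ell_2$. For $U\subset Z$, write $\widetilde U=\mathbb R\times U$.

Given a storage rule and a positive integer $k$, we define a *walk* $s_2,s_3,\dots$ starting at $s_2=(k)$, together with a record.

- The vectors $x_1,z_1,u_1$ are the $\hat y$ of $\mathsf x_0,\mathsf z_k,\mathsf u_k$.
- For $n\ge2$, the vectors $x_n,z_n,u_n$ are the $\hat y$ of $\mathsf x_{s_n},\mathsf z_{s_n,s_{n+1}},\mathsf u_{s_n,s_{n+1}}$.
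- We report $z_n,u_n$ as the two resolvent values at step $n$. We report the corresponding $\hat\xi$, denoted by $x_n^*,z_n^*,u_n^*$, as the images under $J$.

Once $s_2,\dots,s_n$ are known, the rule supplies $D_n$. Call a level $j\le|s_n|$ *blocked at time $n$* if $\widetilde U_{(s_n|j)^+}\not\subset D_n$. If $j$ is the least level that is not blocked, put $s_{n+1}=(s_n|j)^+$. If all levels are blocked, put $s_{n+1}=s_n1$.

The walk is strictly increasing in the lexicographic order, with each node preceding its extensions. It can enter the set of extensions of a node only at that node, and it never returns after leaving that set.

**Lemma 3.3** *The walk has the following properties.*

1. *$H_n=W_{n+1}=\mathbb R\times\{y\in Z:\langle y-w,e+w\rangle\ge0\}$, where $w=w_{s_{n+1}}$. This set contains $\widetilde{V(w)}$.*
2. *$\widetilde U_{s_{n+1}}\subset D_n$ for all $n\ge1$.*
3. *If the levels $1,\dots,j$ are blocked at time $n$, then $D_n$ is not an intersection of fewer than $j$ half-spaces.*
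4. *If $\{s_n\}$ is not well founded, there is an infinite sequence $\alpha$ such that, for each $j$ and all large $n$, we have $s_n\succeq\alpha|j$ and the levels $1,\dots,j$ are blocked at time $n$.*

*Proof* (1) The formula for $W_{n+1}$ follows from $x_{n+1}^*-x_1^*=(0,e+w)$. By Lemma 2.5(1),
$$H_n=\{z:\langle z,u_n^*-x_n^*\rangle\ge v(u_n)-v(x_n)\},$$
where $v(\cdot)$ is the value in the corresponding triple.

For $n=1$, the functional is $(0,2(e+w))$ and the right-hand side is $2|w|^2$. For $n\ge2$, put $s=s_n$. The functional is $(0,\varepsilon_s\kappa(e+w))$, and the right-hand side is
$$\varepsilon_s\kappa\Big(\langle w_s,w\rangle+\frac\kappa2\big(1+\varepsilon_s|e+w|^2\big)\Big)=\varepsilon_s\kappa|w|^2 .$$
Both cases give the stated half-space.

(2) This is clear for $n=1$, and it holds by definition when $s_{n+1}=(s_n|j)^+$. If $s_{n+1}=s_n1$, then induction, (1) and Lemma 2.7(1) give
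$$D_n\supset D_{n-1}\cap W_n\supset\widetilde U_{s_n}\cap\widetilde{V(w_{s_n})}\supset\widetilde U_{s_n1}.$$

(3) For each $i\le j$, choose $a_i\in\widetilde U_{(s_n|i)^+}\setminus D_n$. Fix $i<i'\le j$, put $s=s_n|i$, and let $\tau$ be the time with $s_\tau=s$. All of $s_\tau,\dots,s_n$ extend $s$. By (1), (2) and (1.2),
$$D_n\supset D_{\tau-1}\cap W_\tau\cap\dots\cap W_n\supset\widetilde U_s\cap\bigcap_{r\succeq s}\widetilde{V(w_r)} .$$
Since $(s_n|i')^+\succ s$, Lemma 2.7(3) shows that $[a_i,a_{i'}]$ meets $D_n$. A half-space containing $D_n$ can therefore exclude at most one of $a_1,\dots,a_j$.

(4) Take $\alpha$ from the definition of well foundedness. Each $\alpha|j$ is extended by infinitely many $s_n$, and hence by all $s_n$ from some time on. After that time, an unblocked level at most $j$ would make the walk leave the extensions of $\alpha|j$. □

**Proposition 3.4** *Let $\delta$ be sufficiently small, and suppose that the walk lies in a well founded set $\mathcal T$. Give $E$ the norm $\|\cdot\|_{\mathcal T}$. Then there is a closed convex set $Q$ with $Q\cap L\ne\emptyset$ such that the record above is that of* (1.2), *under the given rule, for $T_n=\Pi_L\Pi_Q$. This run fails.*

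*Proof* **Step 1. The set $Q$.** The starred functionals are now the true images under $J$. Define
$$Q=\{z:\langle z-z_n,Jz_n-Jx_n\rangle\ge0\ \text{for all }n\}.$$
The functional $Jz_n-Jx_n$ is a positive multiple of $G_n$, where
$$G_1=(0,\,2(e+w_{s_2})+\tfrac12e'),\qquad G_n=(0,\,e+w_{s_{n+1}}+2e'-e_{s_n})\quad(n\ge2).$$
Up to $O(\delta)$, the $Z$-component of $z_1$ is $\omega-d+\frac{17}2e'$, and that of $z_n$ is $\omega+e'+e_{s_n}$ for $n\ge2$. Put $q=(0,3\omega)\in L$. The nodes of the walk are distinct, so for distinct $i,n\ge2$ we obtain, up to $O(\delta)$,
$$\langle z_i-z_n,G_n\rangle=1,\qquad\langle z_i-z_1,G_1\rangle=\tfrac14,\qquad\langle z_1-z_n,G_n\rangle=14,$$
$$\langle q-z_1,G_1\rangle=\tfrac{15}4,\qquad\langle q-z_n,G_n\rangle=1 .$$
For small $\delta$, the set $Q$ thus contains $q$ and every $z_n$.

**Step 2. The run.** Lemma 2.1 gives $\Pi_Qx_n=z_n$. The table shows that $u_n\in L$ and that $Jz_n-Ju_n$ annihilates $L$. Hence $\Pi_Lz_n=u_n$.

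By Lemma 3.3, $x_{n+1}\in D_n\cap H_n$ and $H_n=W_{n+1}$. Lemma 2.1 now gives $x_{n+1}=\Pi_{D_n\cap H_n}x_1$. By induction, the actual run has the prescribed record.

**Step 3. Failure.** The $Z$-components $w_{s_n}$ of the iterates form a discrete sequence, by Lemma 2.7(4). So $(x_n)$ has no convergent subsequence. Finally, $\langle x_n-z_2,G_2\rangle$ equals $-3+O(\delta)$ for $n=1$ and $-1+O(\delta)$ for $n\ge2$. For small $\delta$, all the iterates lie in a closed half-space disjoint from $Q$. □

We can now characterize the schedules that preserve the theorem of [1].

**Theorem 3.5** *For a schedule $(I_n)$, the following are equivalent.*

1. *For every $E\in\mathcal K$ and all data satisfying* (S), *the method* (1.3) *converges strongly to $\Pi_Fx_1$.*
2. *Infinitely many indices are permanent.*

*If* (2) *does not hold, then* (1.3) *has a failing run for a product of two generalized projections onto intersecting sets, in a space of class $\mathcal K$ isomorphic to $\ell_2$.*

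*Proof* Theorem 3.1 and Lemma 2.4 show that (2) implies (1).

Suppose that all permanent indices are at most $k_0$. Consider the walk starting at the node $(1)$ for the storage rule defined by the schedule. By Proposition 3.4, it suffices to show that $\{s_n\}$ is well founded.

If it is not, take $\alpha$ from Lemma 3.3(4), and define $\tau_j$ by $s_{\tau_j}=\alpha|j$. Choose $j$ with $\tau_j-1>k_0$, and put $r=\alpha|(j+1)$. For every permanent $k$, Lemmas 2.7(1) and 3.3(2) give
$$\widetilde U_{r^+}\subset\widetilde U_{\alpha|j}\subset D_{\tau_j-1}\subset H_k\cap W_k .$$
If $k\ge\tau_{j+1}$, then $w_{s_k}$ and $w_{s_{k+1}}$ lie in $U_r$. Lemmas 2.7(2) and 3.3(1) again give $\widetilde U_{r^+}\subset H_k\cap W_k$.

The finitely many remaining indices are not permanent, so they are all eventually discarded. Thus $\widetilde U_{r^+}\subset D_n$ for all large $n$. Level $j+1$ is then not blocked, contrary to Lemma 3.3(4). □

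For bounded storage, one space defeats all rules.

**Theorem 3.6** *There are a space $E\in\mathcal K$ isomorphic to $\ell_2$, a closed subspace $L$ and a point $x_1$ with the following property. Let $m\ge1$, and take any storage rule on $E$ for which every $D_n$ is an intersection of at most $m$ closed half-spaces. Then there is a closed convex set $Q$ meeting $L$ such that* (1.2), *with $C=E$ and $T_n=\Pi_L\Pi_Q$, fails.*

*Proof* Let $\mathcal T$ consist of the nodes whose length does not exceed their first entry. This set is well founded. Give $E$ the norm $\|\cdot\|_{\mathcal T}$. Neither this norm nor $L$ nor $x_1$ depends on the rule.

Start the walk at the node $(m+1)$. The first entry of $s_n$ is then always at least $m+1$. The length increases only when all levels are blocked, and then by one. By Lemma 3.3(3), this can happen only if $|s_n|\le m$. Hence $|s_n|\le m+1$ for all $n$, and the walk stays in $\mathcal T$. Proposition 3.4 applies. □

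## 4 Applications

We first determine which storage budgets allow convergence throughout $\mathcal K$.

**Corollary 4.1** *Let $(\mu_n)$ be a sequence of positive integers, and require each $D_n$ in* (1.2) *to be an intersection of at most $\mu_n$ closed half-spaces.*

1. *If $\mu_n\to\infty$, one prescription meets this requirement and gives $x_n\to\Pi_Fx_1$ for all $E\in\mathcal K$ and all data satisfying* (S).
2. *If $\liminf_n\mu_n<\infty$, then every storage rule on $\ell_2$ that meets the requirement, and is the same for all equivalent norms, has a failing run for some equivalent norm of class $\mathcal K$.*

*Proof* (1) Choose $k_1<k_2<\cdots$ with $\mu_n\ge j+1$ for $n\ge k_j$. Put $D_n=W_n\cap\bigcap_{k_j\le n}W_{k_j}$, and apply Theorem 3.1.

(2) By Lemma 3.3(3) and (4), a walk that is not well founded forces $\mu_n\to\infty$. So the walk is well founded, and Proposition 3.4 applies. □

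The next corollary concerns two customary ways of reducing the storage.

**Corollary 4.2** *In the space of Theorem 3.6, there is a product of two generalized projections onto intersecting sets for which the shrinking projection method converges strongly to $\Pi_Fx_1$, while both of the following methods fail:*

1. *the CQ method $x_{n+1}=\Pi_{H_n\cap W_n}x_1$;*
2. *the shrinking projection method in which a cut is discarded as soon as it is inactive at the new iterate.*

*Proof* The convergence statement follows from Theorem 3.1. For (1), take the run constructed in Theorem 3.6 with $m=1$ and $D_n=W_n$.

In this run, $H_n=W_{n+1}$ is active at $x_{n+1}$. For $n\ge2$, Lemma 3.3(2) gives $\widetilde U_{s_{n+1}}\subset H_{n-1}$. The normal of $H_{n-1}$ has a nonzero component in $X$, and $w_{s_{n+1}}$ is the center of $U_{s_{n+1}}$. Hence $H_{n-1}$ is inactive at $x_{n+1}$. By induction, method (2) produces the same run. □

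**Example 4.3** The schedule $I_n=\{n\}\cup\{2^j:2^j\le n\}$ keeps $O(\log n)$ steps and preserves convergence throughout $\mathcal K$. The schedule $I_n=\{k:\log n<k\le n\}$ keeps all but $O(\log n)$ steps. It has no permanent index, so by Theorem 3.5 it has a failing run in some space of $\mathcal K$.

**Remark 4.4** In the notation of [1, Theorem 3.1], our counterexamples have $C=E$, two normal cone operators, and $f_1=0$, $A_1=0$. They therefore apply for every choice of the resolvent parameters. They use two nontrivial factors, and we make no claim about the necessity of growing memory for a single resolvent.
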